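\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
Regulation and Tracking via the Newton-Raphson Flow:\\ Short Proofs for Memoryless and Linear Plants
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the tracking bound of Wardi, Seatzu, Egerstedt and Buckley for a memoryless nonlinear plant under Newton-Raphson control. The bound says that, along a nonsingular trajectory defined for all $t\geq 0$, the asymptotic error is at most the top speed of the reference divided by the controller's gain. The proof consists of integrating one identity and uses no Lyapunov theory. It yields a sharp estimate at every finite time and in every norm. We also shorten the proofs of two companion results on lookahead control of linear plants: a stable closed loop tracks constant references, and a particle with drag is stabilized exactly when an explicit inequality holds. The remaining companion result, closed-loop stability for stable linear plants and long horizons, is shown to hold if and only if the plant's static gain is nonsingular.
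\end{abstract}

\section{Introduction}

An integrator with a well-chosen variable gain can make the output of a nonlinear plant follow a moving target. Wardi, Seatzu, Egerstedt and Buckley \cite{WSEB17} take the gain from the Newton-Raphson method. For a memoryless plant
\begin{equation}\label{plant}
y(t)=g(u(t)),
\end{equation}
a reference $r(t)$ and a constant $\alpha>0$, their controller is
\begin{equation}\label{nr}
\dot u(t)=\alpha\Big(\frac{\partial g}{\partial u}(u(t))\Big)^{-1}\big(r(t)-y(t)\big).
\end{equation}
Their main convergence result \cite[Proposition 1 and Eq. (10)]{WSEB17} states that, if the trajectory exists for all $t\geq0$ and the Jacobian is nonsingular along it, then
\begin{equation}\label{main}
\limsup_{t\to\infty}\|r(t)-y(t)\|~\leq~\frac{1}{\alpha}\sup_{t\geq0}\|\dot r(t)\|.
\end{equation}
They then adapt the controller to dynamic plants by lookahead simulation, and analyze the linear case.

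The proof of Eq. (\ref{main}) in \cite{WSEB17} differentiates a quadratic Lyapunov function, estimates the derivative outside a ball enlarged by a margin $\varepsilon$, invokes Lyapunov's direct method, and lets $\varepsilon\to0$. The later proofs of such bounds that we know of, for variants of this controller, use the same quadratic function; see \cite[Proposition 3.4]{WSC19} and \cite[Section III-B]{SN26}.

Our aim is to remove all of these steps. Under Eq. (\ref{nr}) the output obeys a linear equation in which $g$ does not appear, and integrating that equation proves Eq. (\ref{main}) under the original assumptions. We also treat the other three numbered results of \cite{WSEB17}, keeping their numbering. Lemma 2 and Proposition 2 receive shorter proofs under weaker assumptions. Lemma 1 is false as printed in \cite{WSEB17}. We supply the missing hypothesis and show that it is necessary, but we claim no simplification of that lemma.

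The tools used here are classical. The linear decay of the residual along the continuous Newton flow is long known \cite{Branin72,Smale76}, and it is recalled in a tracking context in \cite[Section 5]{Bor26}. The same cancellation underlies inverse-Jacobian algorithms in robot kinematics \cite{SSVO09}. Integrating factors, and the equilibrium argument for integral action, are textbook material \cite{Khalil02}. For chains of integrators, the lookahead prediction is written as a Taylor polynomial in \cite{NWA25,SN26}; we use the integral remainder to accommodate drag. Thus the contribution is a more economical derivation of the results of \cite{WSEB17}, and not a new technique.

Section II contains the proofs, Section III tests the limits of the results on two explicit examples, and Section IV offers concluding remarks.

\section{Regulation and Tracking}

Throughout, $u(t)$, $y(t)$ and $r(t)$ take values in $R^k$, time runs over $t\geq 0$, and $\alpha>0$ is fixed. The numbered results of \cite{WSEB17} correspond to $\alpha=1$.

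\subsection{Memoryless plant}

As in \cite{WSEB17}, let $g:R^k\to R^k$ be continuously differentiable, and let $u(t)$, $t\geq0$, be a solution of Eqs. (\ref{plant})--(\ref{nr}) along which $\frac{\partial g}{\partial u}$ is nonsingular. Eq. (\ref{main}) has content only when $\dot r$ is bounded, and then $r$ is Lipschitz continuous. We therefore allow any Lipschitz reference. The norm on $R^k$ is arbitrary.

\begin{proposition}
If $\|\dot r\|\leq\rho$ almost everywhere, then for every $t\geq0$,
\begin{equation}\label{finite}
\|r(t)-y(t)\|\leq e^{-\alpha t}\|r(0)-y(0)\|+\frac{\rho}{\alpha}\big(1-e^{-\alpha t}\big).
\end{equation}
In particular, Eq. (\ref{main}) holds.
\end{proposition}
\begin{proof}
By the chain rule and Eq. (\ref{nr}), $\dot y=\alpha(r-y)$. Hence, almost everywhere,
\begin{equation}\label{key}
\frac{d}{dt}\Big(e^{\alpha t}\big(r(t)-y(t)\big)\Big)=e^{\alpha t}\,\dot r(t).
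\end{equation}
The function being differentiated is locally Lipschitz, and the right-hand side has norm at most $\rho e^{\alpha t}$. Integrating over $[0,t]$ and dividing by $e^{\alpha t}$ gives Eq. (\ref{finite}).
\end{proof}

{\it Remarks:} 1). For a constant reference, Eq. (\ref{key}) says that $r-y(t)=e^{-\alpha t}(r-y(0))$. This case needs no separate treatment, whereas the estimate $\dot V\leq-\varepsilon(1+\varepsilon)\rho^2$ used in \cite{WSEB17} for $V=\frac12\|r-y\|^2$ gives no strict decrease when $\rho=0$.

2). Starting the integration at an arbitrarily late time replaces the supremum in Eq. (\ref{main}) by $\limsup_{t\to\infty}\|\dot r(t)\|$. This is the form of the bound stated in \cite[Eq. (10)]{WSC19}.

3). The Lyapunov proof can itself be shortened. In the Euclidean norm, the Cauchy-Schwarz and Young inequalities give $\dot V\leq-\alpha V+\rho^2/(2\alpha)$, after which one applies an integrating factor and takes a square root. Of these steps, the proof above retains only the integrating factor.

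\subsection{Dynamic plant}

Now let the plant be $\dot x=f(x,u)$, $y=h(x)$, with $x\in R^n$. Fix a horizon $T>0$. The lookahead simulation of \cite{WSEB17} freezes the input, solves
\begin{equation}\label{sim}
\xi'(s)=f(\xi(s),u),\qquad \xi(0)=x,
\end{equation}
and returns the prediction $g(x,u):=h(\xi(T))$. The controller is
\begin{equation}\label{look}
\dot u=\alpha\Big(\frac{\partial g}{\partial u}(x,u)\Big)^{-1}\big(r(t+T)-g(x,u)\big).
\end{equation}
For these definitions to make sense we assume that Eq. (\ref{sim}) has a unique solution on $[0,T]$, and that the inverse Jacobian in Eq. (\ref{look}) exists.

If $f(x,u)=0$, then the constant function $\xi\equiv x$ solves Eq. (\ref{sim}). The prediction for a plant at rest is therefore its present output:
\begin{equation}\label{rest}
f(x,u)=0\quad\Longrightarrow\quad g(x,u)=h(x).
\end{equation}
This observation will replace the matrix-exponential calculation in the proof of \cite[Lemma 2]{WSEB17}.

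\subsection{Linear time-invariant plant}

Let $\dot x=Ax+Bu$ and $y=Cx$. Then
\begin{equation}\label{linpred}
g(x,u)=Ce^{AT}x+G_Tu,\qquad G_T:=\int_0^T Ce^{As}B\,ds.
\end{equation}
This integral form, also used in \cite{NWA25,SN26}, does not require $A$ to be invertible. The controller is defined whenever $G_T$ is nonsingular, and the state matrix of the closed loop, in the variables $(x,u)$, is
\begin{equation}\label{Phi}
\Phi_T=\begin{pmatrix}A&B\\ -\alpha G_T^{-1}Ce^{AT}&-\alpha I_k\end{pmatrix}.
\end{equation}

\begin{lemma}
Let $A$ be Hurwitz. If $CA^{-1}B$ is nonsingular, then $\Phi_T$ is defined and Hurwitz for all sufficiently large $T$. If $CA^{-1}B$ is singular, then $\Phi_T$ is singular whenever it is defined.
\end{lemma}
\begin{proof}
As $T\to\infty$, we have $e^{AT}\to0$ and $G_T\to-CA^{-1}B$. If the latter matrix is nonsingular, then $G_T^{-1}$ exists and stays bounded for large $T$. Thus $\Phi_T$ tends to a block-triangular matrix with the Hurwitz diagonal blocks $A$ and $-\alpha I_k$, and the first claim follows from the continuity of eigenvalues.

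Otherwise, choose $u\neq0$ with $CA^{-1}Bu=0$, and put $x=-A^{-1}Bu$. Then $Ax+Bu=0$, so $g(x,u)=Cx=0$ by Eq. (\ref{rest}). Since $\Phi_T$ maps $(x,u)$ to $\big(Ax+Bu,\,-\alpha G_T^{-1}g(x,u)\big)$, it has a nonzero null vector.
\end{proof}

The limit argument in the first paragraph is that of \cite{WSEB17}, where the need for a bound on $G_T^{-1}$ is overlooked. Section III-B shows that the singular case does occur under the assumptions made there.

We turn to constant references. Here $A$ may be unstable or singular.

\begin{lemma}
If $\Phi_T$ is defined and Hurwitz, and $r$ is constant, then $y(t)\to r$ from every initial condition.
\end{lemma}
\begin{proof}
A linear system with a Hurwitz state matrix and a constant input converges to its equilibrium $(\bar x,\bar u)$. There, $\dot u=0$ gives $r=g(\bar x,\bar u)$ by Eq. (\ref{look}), and $\dot x=0$ gives $g(\bar x,\bar u)=C\bar x$ by Eq. (\ref{rest}).
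\end{proof}

Consequently, if $A$ is Hurwitz and the static gain $-CA^{-1}B$ is nonsingular, then all sufficiently long horizons achieve tracking of all constant references.

\subsection{Example: a particle with drag}

The position-control system of \cite{WSEB17} is $\ddot y=a\dot y+u$, with state $x=(y,\dot y)$. We allow every $a\in R$, including the value $a=0$ excluded there. For $a\neq 0$ and $\alpha=1$, the matrix $\Phi_T$ is the one in \cite[Eq. (30)]{WSEB17}, but we will not need its entries.

With the input frozen at time $t$, the simulated position $p(s)$ satisfies $p'''=ap''$, so that $p''(s)=e^{as}\ddot y(t)$. Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
g=y+T\dot y+c\ddot y,\qquad c:=\int_0^T(T-s)e^{as}ds>0.
\end{equation}
Since $\ddot y=a\dot y+u$, we have $\frac{\partial g}{\partial u}=c$ and $\dot u=\dddot y-a\ddot y$. Eq. (\ref{look}) therefore reads
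\begin{equation}\label{third}
\dddot y+(\alpha-a)\ddot y+\frac{\alpha}{c}\big(T\dot y+y\big)=\frac{\alpha}{c}\,r(t+T).
\end{equation}

We use the classical Hurwitz criterion for cubics: if $b_0,b_1>0$, then all the roots of $\lambda^3+b_2\lambda^2+b_1\lambda+b_0$ have negative real parts if and only if $b_2b_1>b_0$.\footnote{As $b_0>0$, the cubic has a negative root, so it factors as $(\lambda+\mu)(\lambda^2+\beta\lambda+\gamma)$ with $\mu,\gamma>0$. The quadratic factor is Hurwitz exactly when $\beta>0$, and comparing coefficients gives $b_2b_1-b_0=\beta(b_1+\mu^2)$.}

\begin{proposition}
For the plant $\ddot y=a\dot y+u$, the matrix $\Phi_T$ is Hurwitz if and only if $(\alpha-a)T>1$. In that case $y(t)-r(t)\to0$ for every affine reference $r(t)=r_0+r_1t$.
\end{proposition}
\begin{proof}
The change of variables from $(y,\dot y,u)$ to $(y,\dot y,\ddot y)$ is linear and invertible, so $\Phi_T$ has the characteristic polynomial of Eq. (\ref{third}). Its coefficients are $b_2=\alpha-a$, $b_1=Tb_0$ and $b_0=\alpha/c>0$, and the criterion becomes $(\alpha-a)T>1$. If $r$ is affine, then $r(t+T)=r(t)+T\dot r(t)$, so $r$ itself solves Eq. (\ref{third}). Hence $y-r$ solves the homogeneous equation, and it tends to zero when $\Phi_T$ is Hurwitz.
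\end{proof}

As $T>0$, the inequality is equivalent to the pair of conditions $a<\alpha$ and $T>1/(\alpha-a)$ found in \cite{WSEB17}.

\section{Closed-Form Examples}

The first example shows that Proposition 1 is sharp. The second shows that the assumptions of \cite{WSEB17} do not imply the static-gain condition of Lemma 1.

\subsection{Memoryless plant following a ramp}

Take $g(u)=u$, $r(t)=tv$ with $\|v\|=\rho$, and $u(0)=-\theta v$ with $\theta\geq0$. Integrating Eq. (\ref{key}) gives
\begin{equation}
r(t)-y(t)=\Big(\theta e^{-\alpha t}+\frac{1-e^{-\alpha t}}{\alpha}\Big)v.
\end{equation}
Thus equality holds in Eq. (\ref{finite}) for every $t$, and also in Eq. (\ref{main}).

\subsection{Stable plant with zero static gain}

Take $\alpha=1$ and
\begin{equation}
A=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\quad
B=\begin{pmatrix}1\\1\end{pmatrix},\quad
C=\begin{pmatrix}1&-2\end{pmatrix}.
\end{equation}
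Write $q=e^{-T}$. The matrix $A$ is Hurwitz, and $G_T=q^2-q\neq0$ for every $T>0$, so all the assumptions of \cite[Lemma 1]{WSEB17} are met. However, $CA^{-1}B=0$, and by Lemma 1 above, $\Phi_T$ is not Hurwitz for any $T$.

The corollary drawn in \cite{WSEB17}, that long horizons ensure tracking of every constant, also fails for this plant. The functions $u=2t$, $x_1=2t-2$ and $x_2=t-\frac12$ solve the state equation, with $y\equiv-1$ and $g\equiv q^2-2q$. They also solve Eq. (\ref{look}) for the constant reference $r=g+G_T\dot u=3q^2-4q$. The error is then the constant $r-y=(1-q)(1-3q)$, which is positive for every $T>\ln3$.

\section{Conclusions}

Along a nonsingular trajectory, the Newton-Raphson controller makes the output of a memoryless plant a first-order linear filter of the reference. One integration then gives the tracking bound of \cite{WSEB17} at full strength, together with a sharp transient estimate. For linear plants, a stable closed loop tracks constants because the prediction is exact at rest, and the stability region of the particle with drag can be read from Taylor's formula. A stable linear plant yields a stable closed loop for long horizons precisely when its static gain is nonsingular.

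These arguments do not address closed-loop stability for general nonlinear dynamic plants. Results for classes of differentially flat systems can be found in \cite{NWA25,SN26}.

\end{document}
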